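# On the Best Controllability Bound for Matrix-weighted Networks with Linearly Related Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost equitable partition bound on the controllable subspace of a matrix-weighted consensus network uses only linear relations among the edge weights. We determine how far a bound of this kind can be improved. Fix a connected undirected graph on $n$ nodes, the leaders, and homogeneous linear relations that positive weights can satisfy. We show that the largest controllable dimension over $d\times d$ positive definite weights obeying the relations is $d\gamma_d$ for an integer $\gamma_d$, and that
$$\min\{w,\ \gamma_1+d-1\}\le\gamma_d\le w .$$
Here $w$ is the dimension of an invariant subspace of $\mathbb R^n$ determined by the relations and the leaders. Both inequalities are sharp. The upper bound $dw$ is attained by almost all such weights when $d\ge n-2$, and this threshold cannot be lowered for any $n\ge4$. On paths, and on cycles with a single leader, $d\ge2$ suffices.

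## I. Introduction

The part of a consensus network that can be steered from its leaders is constrained by the structure of the underlying graph. For scalar weights, symmetries that fix the leaders destroy controllability [1]. Distance partitions and almost equitable partitions bound the controllable dimension from below and from above, respectively [2]. Almost equitable partitions also produce uncontrollable broadcast inputs [3].

Pan, Shao, Mesbahi, Xi and Li [4] studied these questions for networks with $d\times d$ positive semi-definite weights. They proved that the controllable dimension is at most $d|\pi|$ for every almost equitable partition $\pi$ compatible with the input. They also asked which other inputs are uncontrollable, and gave a sufficient condition. Partition bounds have since been extended to asymmetric weights [5] and to component failures [6], by decomposing the network into scalar layers.

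A partition is almost equitable when certain sums of edge weights agree. The obstructions in [4] are therefore consequences of linear relations among the weights, and one may ask for the best bound that such relations imply. With no relations, connectivity gives controllability for almost all weights [7]. The classical theory of dependent parameters treats parameters that enter with rank one [8], which is generally not the case for a weight shared by several edges. Equal weights are studied in [9], but for scalar systems and for the worst choice of weights. The generic characterization in [6] assumes independent parameters.

In this paper we fix a connected undirected graph, an input, and arbitrary homogeneous linear relations that positive weights can satisfy. Let $d\gamma_d$ be the largest controllable dimension for $d\times d$ weights obeying them. Let $w$ be the dimension of the smallest subspace that contains the input directions and is invariant under every scalar Laplacian obeying them. Our results are as follows.

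1. The numbers $\gamma_d$ are nondecreasing integers with $\min\{w,\gamma_1+d-1\}\le\gamma_d\le w$ (Theorem 5). Commuting weights give dimension at most $d\gamma_1$. Thus generic weights either reach $dw$ or gain at least $d(d-1)$ dimensions over all commuting weights.
2. The bound $dw$ is at least as strong as the partition bound, and it is attained when $d\ge n-2$ (Lemma 7 and Theorem 8).
3. The bound is also attained when $d\ge2^\mu$, provided that some positive scalar weighting obeys the relations and has no uncontrollable mode of multiplicity above $\mu$ (Theorem 9).
4. For all $3\le g\le n$, there are relations with $\gamma_1=g$ and $w=n$ that attain the lower bound for every $d$. Other relations with the same $\gamma_1$ and $w$ attain the upper bound for every $d\ge2$ (Examples 15 and 16). In particular, the threshold $n-2$ is exact.

The subspace defining $w$ is the controllable subspace of an associated switched system [10]. The closest mathematical results concern linear matrix pencils evaluated at matrices. Helton, Klep and Volčič [11] proved that the determinant of an irreducible monic pencil is irreducible on sufficiently large complex matrices. For such pencils this gives generic controllability for large $d$, with a size bound exponential in the order of the pencil [11, Remark 3.5]. We borrow their device of restricting an invariant factor to block diagonal arguments. Derksen, Klep, Makam and Volčič [12] obtained a simple eigenvalue at size $(k+1)n$ for an irreducible $k$-tuple of Hermitian $n\times n$ matrices. For the rank of a pencil on unrestricted matrices, divisibility by $d$ is proved in [13] and a linear size bound in [14]. Our theorems are analogues of these last two results for the controllable dimension and real symmetric weights. The perturbation expansions we use are standard [15].

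Notation is fixed in §II and the problem is stated in §III. The lower bound is proved in §IV, and the attainability of the upper bound in §V. Uncontrollable inputs are treated in §VI. The extremal examples are in §VII, and §VIII concludes.

## II. Preliminaries

Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices, $e_i$ the standard basis vectors, and $\mathbf 1$ the all-ones vector. For a square matrix $M$ and a subspace $\mathcal U$, let $\langle M|\mathcal U\rangle$ be the smallest $M$-invariant subspace containing $\mathcal U$. It does not change if a matrix with image in $\mathcal U$ is added to $M$. If $M$ is symmetric, then $\langle M|\mathcal U\rangle^\perp$ is spanned by the eigenvectors of $M$ orthogonal to $\mathcal U$.

A property holds *generically*, or for *almost all* parameters, if it holds outside the zero set of a nonzero polynomial. It then holds on a dense set of full measure. A matrix with polynomial entries has its largest rank generically.

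Operations on a tuple $X=(X_c)$ of matrices are performed for each $c$ separately. This applies to $Q^\top XQ$, to the block diagonal sum $X\oplus Y$, and to block matrices formed from tuples.

## III. Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with nodes $v_1,\dots,v_n$, where $n\ge2$. Each edge $e=(v_i,v_j)$ has a nonzero positive semi-definite weight $A_e=A_{ij}=A_{ji}\in\mathbb S^d$, and $A_{ij}=0$ for non-edges. The Laplacian $L$ has off-diagonal blocks $-A_{ij}$ and diagonal blocks $\sum_jA_{ij}$. As in [4], the dynamics are
$$\dot{\boldsymbol x}(t)=-L\boldsymbol x(t)+B\boldsymbol u(t),\qquad B=b\otimes I_d,\qquad 0\ne b\in\{0,1\}^{n\times m}.$$
The controllable subspace is $\langle L|B\rangle=\langle L|\operatorname{img}B\rangle$. A *single leader* $v_l$ corresponds to $b=e_l$.

**Definition 1 (Weight pattern).** A weight pattern is a subspace $\mathcal S\subseteq\mathbb R^{\mathcal E}$ containing a vector whose entries are all positive. Weights $A_e\in\mathbb S^d$ *conform* to $\mathcal S$ if $\sum_e\alpha_eA_e=0$ for every $\alpha\in\mathcal S^\perp$.

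A pattern can require that certain edges have equal weights, that certain nodes have equal matrix degrees, or that a partition is almost equitable. Every network also has its own pattern
$$\mathcal S(A)=\{(\operatorname{tr}(CA_e))_{e\in\mathcal E}: C\in\mathbb S^d\},$$
which records all linear relations among its weights.

Let $a_1,\dots,a_k$ be a basis of $\mathcal S$, and let $L_c$ be the $n\times n$ Laplacian with real edge weights $a_c$. The conforming weights are exactly $A_e=\sum_ca_c(e)X_c$ with $X_c\in\mathbb S^d$, and then
$$L=\sum_{c=1}^kL_c\otimes X_c. \tag{1}$$

**Definition 2.** Let $\mathcal W\subseteq\mathbb R^n$ be the smallest subspace that contains $\operatorname{img}b$ and is invariant under $L_1,\dots,L_k$. Set
$$w=\dim\mathcal W,\qquad \gamma_d=\frac1d\max\dim\langle L|B\rangle,$$
where the maximum is over all conforming positive definite $d\times d$ weights.

The subspace $\mathcal W$ is obtained from $\operatorname{img}b$ by at most $n$ repetitions of $\mathcal U\mapsto\mathcal U+\sum_cL_c\mathcal U$. The tuples $X$ that give positive definite weights form a nonempty open set. Hence $d\gamma_d$ is also the maximum over all $X\in(\mathbb S^d)^k$, and almost all conforming positive definite weights attain it.

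Commuting weights can be diagonalized simultaneously. The network then splits into $d$ conforming scalar networks, so its controllable dimension is at most $d\gamma_1$.

## IV. Lower Bound on the Generic Dimension of the Controllable Subspace

The proof is an induction in which the input subspace changes, so we work in a more general setting. Let $H_0,\dots,H_k$ be real $N\times N$ matrices such that
$$\text{some linear combination of }H_0,\dots,H_k\text{ is nonsingular.} \tag{2}$$
For a tuple $X$ of matrices of a common size, possibly rectangular, write $H(X)=\sum_cH_c\otimes X_c$. For a subspace $\mathcal B\subseteq\mathbb R^N$ and $X\in(\mathbb S^d)^{k+1}$, define
$$\mathcal R(X,\mathcal B)=\langle H(X)\,|\,\mathcal B\otimes\mathbb R^d\rangle,\qquad \gamma_d(\mathcal B)=\frac1d\max_X\dim\mathcal R(X,\mathcal B).$$
Let $w(\mathcal B)$ be the dimension of the smallest subspace that contains $\mathcal B$ and is invariant under all $H_c$.

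For a network we take
$$H_0=bb^\top,\qquad H_c=L_c\quad(1\le c\le k),\qquad \mathcal B=\operatorname{img}b. \tag{3}$$
The image of $H_0\otimes X_0$ lies in $\operatorname{img}B$, so $\gamma_d(\mathcal B)=\gamma_d$ and $w(\mathcal B)=w$. Condition (2) holds because $L+bb^\top\succ0$ for positive scalar weights.

Let $\chi_d(s,X)=\det(sI-H(X))$, a homogeneous polynomial in $s$ and the entries of $X\in(\mathbb S^d)^{k+1}$. By a *divisor* we mean a real polynomial divisor that is monic in $s$, and degrees are taken in $s$. A divisor $f$ is *invariant* if $f(s,Q^\top XQ)=f(s,X)$ for every orthogonal $Q$.

**Lemma 3.** *Assume (2).*

*(a) There is an invariant divisor $p_d$ of $\chi_d$, of degree $d\gamma_d(\mathcal B)$, such that for generic $X$ the characteristic polynomial of $H(X)$ on $\mathcal R(X,\mathcal B)$ is $p_d(\cdot,X)$.*

*(b) Let $f$ be an invariant divisor of $\chi_d$, and let $d=d_1+\dots+d_j$. For tuples $X^{(i)}$ of size $d_i$,*
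$$f(s,X^{(1)}\oplus\dots\oplus X^{(j)})=\prod_{i=1}^j\phi_i(s,X^{(i)}),$$
*where $\phi_i$ is a divisor of $\chi_{d_i}$ of degree $(d_i/d)\deg f$. Blocks of equal size have the same $\phi_i$.*

*Proof.* (a) Work over the field $\mathbb F$ of rational functions in the entries of $X$. The column space of the controllability matrix is $H(X)$-invariant and has dimension $d\gamma_d(\mathcal B)$. Choose columns $K$ that form a basis of it, so that $H(X)K=KM$ for a matrix $M$ over $\mathbb F$. Then $p_d=\det(sI-M)$ divides $\chi_d$ in $\mathbb F[s]$. By Gauss's lemma, both $p_d$ and $\chi_d/p_d$ are polynomials in $(s,X)$.

For generic real $X$, the matrix $M$ is defined and the columns of $K$ form a basis of $\mathcal R(X,\mathcal B)$. This gives the stated property. Invariance follows from
$$\mathcal R(Q^\top XQ,\mathcal B)=(I\otimes Q^\top)\mathcal R(X,\mathcal B).$$

(b) The left side divides $\prod_i\chi_{d_i}(s,X^{(i)})$. Unique factorization gives the product form, with divisors $\phi_i$ of $\chi_{d_i}$. Every irreducible factor of $\chi_{d_i}$ is homogeneous, and by (2) it is not $s$. It therefore involves $X^{(i)}$. Factors from different blocks are thus distinct, and the $\phi_i$ are unique.

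Exchanging two blocks of equal size is an orthogonal conjugation, so these blocks have the same $\phi_i$. In particular, on diagonal tuples $f=\prod_{l=1}^d\phi(s,x^{(l)})$ with $\deg\phi=(\deg f)/d$. By uniqueness, the restriction of $\phi_i$ to diagonal tuples is the product of the $d_i$ factors belonging to its block. This gives its degree. ∎

The next lemma describes the effect of increasing the weight dimension by one. Define
$$\mathcal B^+=\operatorname{span}\{H(x)^ju:\ x\in\mathbb R^{k+1},\ j\ge0,\ u\in\mathcal B\}.$$
This is the sum of the controllable subspaces over all scalar tuples. It satisfies $w(\mathcal B^+)=w(\mathcal B)$.

**Lemma 4.** *Assume (2). Then $\gamma_{d+1}(\mathcal B)\ge\gamma_d(\mathcal B)$. If equality holds, then $\gamma_d(\mathcal B^+)=\gamma_d(\mathcal B)$.*

*Proof.* Let $X$ be a symmetric tuple of size $d$, let $\xi$ be a tuple of vectors in $\mathbb R^d$, and let $x$ be a scalar tuple. After reordering coordinates,
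$$Z_\varepsilon=\begin{bmatrix}X&\varepsilon\xi\\ \varepsilon\xi^\top&x\end{bmatrix}\quad\text{gives}\quad M_\varepsilon:=H(Z_\varepsilon)=\begin{bmatrix}H(X)&\varepsilon H(\xi)\\ \varepsilon H(\xi^\top)&H(x)\end{bmatrix},$$
and the input subspace becomes $(\mathcal B\otimes\mathbb R^d)\oplus\mathcal B$.

Let $\Delta$ be a nonzero polynomial such that Lemma 3(a), in size $d+1$, applies wherever $\Delta\ne0$. Fix $X$ with the following generic properties:

- $H(X)$ is nonsingular;
- both $\mathcal R(X,\mathcal B)$ and $\mathcal R(X,\mathcal B^+)$ have their largest dimensions;
- $\Delta(Z_1)$ is a nonzero polynomial in $(\xi,x)$.

Choose $\rho>0$ smaller than the modulus of every eigenvalue of $H(X)$. Take $(\xi,x)$ with $\|H(x)\|<\rho$ and $\Delta(Z_1)\ne0$. Then $\Delta(Z_\varepsilon)\ne0$ for all small $\varepsilon\ne0$.

The spectral projection of $M_\varepsilon$ for the eigenvalues outside the circle $|s|=\rho$ is
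$$\Pi_\varepsilon=I-\frac1{2\pi \mathrm i}\oint_{|s|=\rho}(sI-M_\varepsilon)^{-1}\,ds .$$
It is real, and analytic in $\varepsilon$ near zero. Put $\mathcal T_\varepsilon=\Pi_\varepsilon\mathcal R(Z_\varepsilon,\mathcal B)$. For small $\varepsilon\ne0$, its dimension is the number of roots of $p_{d+1}(\cdot,Z_\varepsilon)$ outside the circle. By continuity this number can be counted at $Z_0=X\oplus x$, where Lemma 3(b) gives
$$\dim\mathcal T_\varepsilon=d\,\gamma_{d+1}(\mathcal B).$$

For $v\in\mathcal B\otimes\mathbb R^d$ and $u\in\mathcal B$, the following vectors of $\mathcal T_\varepsilon$ converge as $\varepsilon\to0$:
$$\Pi_\varepsilon M_\varepsilon^j\begin{bmatrix}v\\0\end{bmatrix}\to\begin{bmatrix}H(X)^jv\\0\end{bmatrix},\qquad \frac1\varepsilon\Pi_\varepsilon\begin{bmatrix}0\\u\end{bmatrix}\to\begin{bmatrix}Tu\\0\end{bmatrix}.$$
The matrix $T$ is found by differentiating the resolvent and expanding in geometric series:
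$$T=-\frac1{2\pi \mathrm i}\oint_{|s|=\rho}(sI-H(X))^{-1}H(\xi)(sI-H(x))^{-1}ds=\sum_{j\ge0}H(X)^{-j-1}H(\xi)H(x)^j .$$
Vectors with linearly independent limits are linearly independent for small $\varepsilon$. Hence
$$d\,\gamma_{d+1}(\mathcal B)\ge\dim\big(\mathcal R(X,\mathcal B)+T\mathcal B\big)\ge d\,\gamma_d(\mathcal B). \tag{4}$$

Now suppose that $\gamma_{d+1}(\mathcal B)=\gamma_d(\mathcal B)$. Then (4) gives $T\mathcal B\subseteq\mathcal R(X,\mathcal B)$. By continuity, this holds for all $\xi$ and all $x$ with $\|H(x)\|<\rho$.

Fix $y\in\mathbb R^d$ and choose $\xi_c=X_cy$, so that $H(\xi)z=H(X)(z\otimes y)$ for every $z\in\mathbb R^N$. For arbitrary $x$, for $u\in\mathcal B$, and for all small $t$, we obtain
$$\sum_{j\ge0}t^j\,H(X)^{-j}\big(H(x)^ju\otimes y\big)\in\mathcal R(X,\mathcal B).$$
Each coefficient of this series lies in $\mathcal R(X,\mathcal B)$. Applying $H(X)^j$ to the $j$th coefficient shows that $\mathcal B^+\otimes\mathbb R^d\subseteq\mathcal R(X,\mathcal B)$. Thus $\mathcal R(X,\mathcal B^+)=\mathcal R(X,\mathcal B)$, and the choice of $X$ gives $\gamma_d(\mathcal B^+)=\gamma_d(\mathcal B)$. ∎

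**Theorem 5.** *Under (2), the numbers $\gamma_d(\mathcal B)$ are nondecreasing integers, and*
$$\min\{w(\mathcal B),\ \gamma_1(\mathcal B)+d-1\}\le\gamma_d(\mathcal B)\le w(\mathcal B).$$
*In particular, for every connected undirected graph, every weight pattern and every nonzero binary $b$, the $\gamma_d$ are nondecreasing integers with*
$$\min\{w,\ \gamma_1+d-1\}\le\gamma_d\le w. \tag{5}$$

*Proof.* Integrality follows from Lemma 3(b), applied to $p_d$ with blocks of size one. Monotonicity is part of Lemma 4. If $\mathcal U\supseteq\mathcal B$ is invariant under all $H_c$, then $\mathcal U\otimes\mathbb R^d$ is $H(X)$-invariant. This gives the upper bound.

We prove the lower bound by induction on $d$, for all $\mathcal B$ at once. The case $d=1$ is trivial. If $\gamma_1(\mathcal B)=w(\mathcal B)$, monotonicity gives the bound for every $d$. Assume therefore that $\gamma_1(\mathcal B)<w(\mathcal B)$.

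The subspace $\mathcal B^+$ contains $\mathcal R(x,\mathcal B)$ for every scalar tuple $x$. If its dimension were $\gamma_1(\mathcal B)$, it would equal $\mathcal R(x,\mathcal B)$ for generic $x$. It would then be invariant under all $H_c$, contrary to $\gamma_1(\mathcal B)<w(\mathcal B)$. Hence
$$\gamma_1(\mathcal B^+)\ge\dim\mathcal B^+\ge\gamma_1(\mathcal B)+1.$$

Suppose the bound holds in size $d$. If $\gamma_{d+1}(\mathcal B)>\gamma_d(\mathcal B)$, the increase is at least one, and the bound follows in size $d+1$. Otherwise, Lemma 4 and the induction hypothesis for $\mathcal B^+$ give
$$\gamma_{d+1}(\mathcal B)=\gamma_d(\mathcal B^+)\ge\min\{w(\mathcal B),\gamma_1(\mathcal B^+)+d-1\}\ge\min\{w(\mathcal B),\gamma_1(\mathcal B)+d\}.$$
The statement for networks follows from (3). ∎

The proof does not use symmetry of the $H_c$. Thus (5) also holds for directed networks with weights in $\mathbb S^d$, provided that $L+bb^\top$ is nonsingular for some scalar weights in the pattern.

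**Corollary 6.** *In the setting of §III, $\gamma_d\ge\min\{w,d+2\}$. If there is a single leader, and $\pi_D$ partitions the nodes by their distance from it, then also $\gamma_d\ge\min\{w,|\pi_D|+d-1\}$.*

*Proof.* For positive scalar weights, the orthogonal projection onto $\ker L=\operatorname{span}\{\mathbf 1\}$ is a polynomial in $L$. The controllable subspace therefore contains $\mathcal U=\operatorname{img}b+\operatorname{span}\{\mathbf 1\}$. If $\dim\mathcal U=1$, then $w=1$. If $\dim\mathcal U\ge2$ and $\gamma_1\le2$, then $\mathcal U$ is the controllable subspace for every positive vector in $\mathcal S$. These vectors span $\mathcal S$, so $w=2$. In all cases $\gamma_1\ge\min\{w,3\}$.

For a single leader $v_l$, the scalar distance bound [2] gives $\gamma_1\ge|\pi_D|$. Indeed, $L^je_l$ is nonzero at the nodes at distance $j$ and zero at all more distant nodes. Both claims now follow from (5). ∎

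## V. The Optimal Upper Bound on the Dimension of the Controllable Subspace

We first compare $dw$ with the partition bound. A node partition $\pi$ is *almost equitable* if, for any two distinct cells $\mathcal V_p$ and $\mathcal V_q$, the sum $\sum_{v_j\in\mathcal V_q}A_{ij}$ is the same for all $v_i\in\mathcal V_p$. Let $\mathcal U_\pi\subseteq\mathbb R^n$ be the space of vectors that are constant on each cell. By [4, Lemma 12], $\pi$ is almost equitable if and only if $\mathcal U_\pi\otimes\mathbb R^d$ is $L$-invariant.

**Lemma 7.** *Let $\mathcal S=\mathcal S(A)$ be the pattern of a given network. For a subspace $\mathcal U\subseteq\mathbb R^n$, the subspace $\mathcal U\otimes\mathbb R^d$ is $L$-invariant if and only if $\mathcal U$ is invariant under all $L_c$. Consequently, $w\le|\pi|$ whenever $\pi$ is almost equitable and the columns of $b$ are constant on its cells.*

*Proof.* The dimension of $\mathcal S(A)$ equals that of $\operatorname{span}\{X_1,\dots,X_k\}$, so the $X_c$ in (1) are linearly independent. Let $P$ be the orthogonal projection onto $\mathcal U$. Invariance of $\mathcal U\otimes\mathbb R^d$ means
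$$\sum_c(I-P)L_cP\otimes X_c=0.$$
By independence, this holds exactly when $(I-P)L_cP=0$ for every $c$. For the last claim, take $\mathcal U=\mathcal U_\pi$. ∎

**Theorem 8.** *Fix a connected undirected graph on $n$ nodes, a weight pattern $\mathcal S$ and a nonzero binary $b$.*

1. *All conforming weights, including semi-definite ones, satisfy $\langle L|B\rangle\subseteq\mathcal W\otimes\mathbb R^d$.*
2. *If $d\ge w-2$, and in particular if $d\ge n-2$, equality holds for almost all conforming positive definite weights.*
3. *If $d\ge n-1$, almost all of these weights also satisfy $\mathcal S(A)=\mathcal S$.*

*Proof.* The first claim follows from (1), and the second from Corollary 6. If $d\ge n-1$, then $k\le n(n-1)/2\le\dim\mathbb S^d$. Generic $X_1,\dots,X_k$ are then linearly independent, which means that $\mathcal S(A)=\mathcal S$. ∎

Consider any upper bound that depends only on the graph, the input, $d$, and the linear relations among the weights. By Theorem 8, it is at least $dw$ whenever $d\ge n-1$. If it has the form $d\beta$ with $\beta$ independent of $d$, as the partition bound does, then $\beta\ge w$. In this sense $dw$ is the optimal strengthening of [4, Theorem 13].

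Although the threshold $n-2$ is exact in general, a spectral assumption gives a threshold independent of $n$.

**Theorem 9.** *Suppose that for some positive scalar weights in $\mathcal S$, every eigenspace of the Laplacian meets $\ker b^\top$ in dimension at most $\mu$. Then $\gamma_d=w$ for all $d\ge2^\mu$.*

*Proof.* Restrict the matrices in (3) to $\mathcal W$, using an orthonormal basis. They remain symmetric, (2) still holds, and now $N=w$.

Let $\mathcal N_\lambda(X)$ be the subspace of $\ker(\lambda I-H(X))$ orthogonal to $\mathcal B\otimes\mathbb R^d$. Then $\mathcal R(X,\mathcal B)^\perp=\bigoplus_\lambda\mathcal N_\lambda(X)$. Put $q_d=\chi_d/p_d$. Let $\mu_d$ be the largest exponent in the irreducible factorization of $q_d$, with $\mu_d=0$ if $q_d=1$.

For generic $X$, the square-free part of $q_d$ has simple roots, so $\mu_d=\max_\lambda\dim\mathcal N_\lambda(X)$. Let generic scalar tuples tend to the given weights, with $x_0\to0$. Taking limits of orthonormal eigenvectors shows that $\mu_1\le\mu$.

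It suffices to prove that
$$\mu_{2d}\ge1\quad\Longrightarrow\quad\mu_d\ge\mu_{2d}+1. \tag{6}$$
Indeed, (6) forces $\mu_{2^\mu}=0$. Thus $\gamma_{2^\mu}=w$, and monotonicity covers all larger sizes.

Suppose, contrary to (6), that $\nu=\mu_{2d}\ge1$ and $\mu_d\le\nu$. Let $f$ be the product of the distinct irreducible divisors that have exponent $\nu$ in $q_{2d}$. Since $q_{2d}$ is invariant, so is $f$. For symmetric tuples $X,Y$ and an arbitrary tuple $\Xi$, all of size $d$, put
$$Z_\varepsilon=\begin{bmatrix}X&\varepsilon\Xi^\top\\ \varepsilon\Xi&Y\end{bmatrix}.$$
Conjugation by $I\oplus(-I)$ changes the sign of $\varepsilon$. Together with Lemma 3(b), this gives
$$f(s,Z_\varepsilon)=\phi(s,X)\phi(s,Y)+\varepsilon^2\psi(s,X,Y,\Xi)+O(\varepsilon^4). \tag{7}$$
Here $\psi$ is a polynomial, and $\phi$ is a homogeneous divisor of $\chi_d$ of positive degree.

There is a nonzero polynomial $\Delta$ such that, when $\Delta(Z)\ne0$, all roots $\sigma$ of $f(\cdot,Z)$ are simple and satisfy $\dim\mathcal N_\sigma(Z)=\nu$. Fix a generic $X$. Then $H(X)$ is nonsingular, every $\mathcal N_\lambda(X)$ has dimension at most $\nu$, and $\Delta(Z_1)$ is a nonzero polynomial in $(Y,\Xi)$.

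For generic $(Y,\Xi)$, we have $\Delta(Z_\varepsilon)\ne0$ for all small $\varepsilon\ne0$. The spectra of $H(X)$ and $H(Y)$ are also generically disjoint, since they are disjoint at $Y=0$.

Let $\lambda$ be a root of $\phi(\cdot,X)$ of multiplicity $r$. Exactly $r$ roots of $f(\cdot,Z_\varepsilon)$ tend to $\lambda$. They carry $r\nu$ orthonormal eigenvectors orthogonal to the input subspace. Each such eigenvector $(v_\varepsilon,z_\varepsilon)$, with eigenvalue $\lambda_\varepsilon$, satisfies
$$(\lambda_\varepsilon I-H(X))v_\varepsilon=\varepsilon H(\Xi)^\top z_\varepsilon,\qquad z_\varepsilon=\varepsilon(\lambda_\varepsilon I-H(Y))^{-1}H(\Xi)v_\varepsilon. \tag{8}$$
Thus $z_\varepsilon\to0$. Along a sequence $\varepsilon\to0$, the first components converge to $r\nu$ orthonormal vectors in $\mathcal N_\lambda(X)$. It follows that $r=1$ and that these limits form a basis of $\mathcal N_\lambda(X)$.

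Since $r=1$, the eigenvectors share one eigenvalue $\lambda_\varepsilon$. Taking linear combinations, every unit vector $v\in\mathcal N_\lambda(X)$ is a limit of such components $v_\varepsilon$. Put $h=H(\Xi)v$. The limit of $z_\varepsilon/\varepsilon$ gives
$$(\lambda I-H(Y))^{-1}h\ \perp\ \mathcal B\otimes\mathbb R^d. \tag{9}$$
Multiplying the first equation of (8) by $v^\top/\varepsilon^2$ gives
$$\frac{\lambda_\varepsilon-\lambda}{\varepsilon^2}\to h^\top(\lambda I-H(Y))^{-1}h .$$
Substituting $s=\lambda_\varepsilon$ in (7) and dividing by $\varepsilon^2$ then yields
$$\phi(\lambda,Y)\;h^\top(\lambda I-H(Y))^{-1}h=-\frac{\psi(\lambda,X,Y,\Xi)}{\partial_s\phi(\lambda,X)}. \tag{10}$$

With $X$, $\lambda$ and $v$ fixed, (9) and (10) extend by continuity to all $\Xi$ and to all $Y$ for which $\lambda I-H(Y)$ is nonsingular. Set $Y=tX$. Expanding (9) at $t=0$ shows that $h\in\mathcal R(X,\mathcal B)^\perp$. Write $h=\sum_\sigma h_\sigma$ with $h_\sigma\in\mathcal N_\sigma(X)$. By (10),
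$$\phi(\lambda,tX)\sum_\sigma\frac{\|h_\sigma\|^2}{\lambda-t\sigma}$$
is a polynomial in $t$. Hence $h_\sigma\ne0$ implies $\phi(\lambda,(\lambda/\sigma)X)=0$. By homogeneity, this says $\phi(\sigma,X)=0$.

The nonzero subspace
$$\mathcal F=\bigoplus_{\phi(\lambda,X)=0}\mathcal N_\lambda(X)$$
is therefore invariant under every $H(\Xi)$, and in particular under every $H_c\otimes I_d$. These last matrices are symmetric, so they also preserve $\mathcal F^\perp$. Since $\mathcal F^\perp$ contains $\mathcal B\otimes\mathbb R^d$, it contains $\mathcal W\otimes\mathbb R^d$, which is the whole space. This contradiction proves (6). ∎

**Corollary 10 (Path and cycle networks).** *For every weight pattern on a path with any nonzero binary $b$, or on a cycle with a single leader, $\gamma_d=w$ for all $d\ge2$.*

*Proof.* Take positive scalar weights in $\mathcal S$. On a path, an eigenvector for a given eigenvalue is determined by its value at an end node. On a cycle, one that vanishes at the leader is determined by its value at a neighbor of the leader. Theorem 9 applies with $\mu=1$. ∎

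## VI. On Uncontrollable Input Matrices

Section VI of [4] asks which leader selections make a network uncontrollable. The preceding results answer this question for generic conforming weights of sufficient dimension.

**Theorem 11.** *Let $\mathcal S$ be a weight pattern. Assume either that $d\ge n-2$, or that $d\ge2$ and some positive scalar weights in $\mathcal S$ give a Laplacian with simple eigenvalues. Then almost all conforming positive definite weights have the following property, simultaneously for all nonzero binary $b$. The pair $(L,b\otimes I_d)$ is uncontrollable if and only if $\ker b^\top$ contains a nonzero subspace invariant under $L_1,\dots,L_k$.*

*Proof.* Binary matrices with $n$ rows have finitely many possible images. By Theorem 8 or Theorem 9, generic weights satisfy $\langle L|B\rangle=\mathcal W\otimes\mathbb R^d$ for all of them. Since the $L_c$ are symmetric, $\mathcal W^\perp$ is their largest common invariant subspace in $\ker b^\top$. ∎

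The inputs of [4, Theorem 14] are one instance of this obstruction. Let $\pi$ be almost equitable with $|\pi|\ge2$, and let the vector $b$ select the same fraction of every cell. Then $\mathcal U_\pi\cap\mathbf 1^\perp$ lies in $\ker b^\top$, and by Lemma 7 it is a common invariant subspace for the pattern $\mathcal S(A)$. Hence $\dim\langle L|B\rangle\le d(n-|\pi|+1)$.

For $d\le n-3$ there are further obstructions, as Example 15 shows.

## VII. Examples

The first example shows how much smaller $dw$ can be than the partition bound.

**Example 12.** Take the complete graph on $n\ge4$ nodes with leader $v_1$. Let $z\in\mathbb R^n$ have $z_1=0$, and let $z_2,\dots,z_n$ be distinct, have sum zero, and satisfy $|z_j|<1/(n-1)$. For $X\succ0$ and distinct $i,j\ge2$, set
$$A_{1j}=(1-(n-1)z_j)X,\qquad A_{ij}=(1+z_i+z_j)X .$$
Then $L=L_1\otimes X$, where
$$L_1e_1=ne_1-\mathbf 1+(n-1)z,\qquad L_1z=nz+\|z\|^2(ne_1-\mathbf 1).$$
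Thus $\mathcal W\subseteq\operatorname{span}\{e_1,z,\mathbf 1\}$, and Theorem 8 gives the bound $3d$. The weights $A_{1j}$ are distinct, so an almost equitable partition with the cell $\{v_1\}$ has only singleton cells. The partition bound is therefore $nd$.

The next example shows that Corollary 10, and Theorem 9 with $\mu=1$, are sharp.

**Example 13.** Take a cycle with a single leader and $n=2\ell$ nodes, where $\ell\ge3$ is odd. Let its edge weights alternate between $X_1$ and $X_2$. The matrices $I-L_1$ and $I-L_2$ are the permutation matrices of the two perfect matchings. They generate a transitive group, so $w=n$.

For scalar weights, the eigenvalues are $x_1+x_2\pm|x_1+\omega x_2|$ with $\omega^\ell=1$. Since $\omega$ and $\bar\omega$ give the same values, at most $\ell+1$ eigenvalues are distinct. Together with the distance bound, this gives $\gamma_1=n/2+1$.

Commuting weights therefore give controllable dimension at most $d(n/2+1)$. By Corollary 10, almost every positive definite pair $X_1,X_2$ of size $d\ge2$ makes the network controllable.

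To construct the extremal patterns, we realize families of symmetric matrices on the complete graph.

**Lemma 14.** *Let $H_0=I,H_1,\dots,H_k$ be symmetric matrices of order $N=n-1$, and let $\mathcal B=\operatorname{span}\{e_1\}$. There is a weight pattern on the complete graph with $n$ nodes and single leader $v_1$ such that $w=1+w(\mathcal B)$ and $\gamma_d=1+\gamma_d(\mathcal B)$ for every $d$.*

*Proof.* Let the columns of $U\in\mathbb R^{n\times N}$ form an orthonormal basis of $\mathbf 1^\perp$, with first column proportional to $e_1-\mathbf 1/n$. Each $UH_cU^\top$ is symmetric with zero row sums, so it is the Laplacian of real edge weights on the complete graph. Let $\mathcal S$ be the span of these weight vectors. It is a pattern, because $UH_0U^\top=I-\mathbf 1\mathbf 1^\top/n$ has all weights equal to $1/n$.

The conforming Laplacians are $(U\otimes I)H(X)(U\otimes I)^\top$. For positive definite weights, the orthogonal projection onto $\ker L=\mathbf 1\otimes\mathbb R^d$ is a polynomial in $L$. Hence
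$$\langle L|B\rangle=(\mathbf 1\otimes\mathbb R^d)\oplus(U\otimes I)\mathcal R(X,\mathcal B),$$
which gives the formula for $\gamma_d$. The subspace $\mathcal W$ is invariant under $UU^\top$, so it splits in the same way. ∎

In the next two examples, fix $3\le g\le n$ and put $N=n-1$ and $r=g-2$. We specify $H(X)$ as an $N\times N$ symmetric block matrix whose diagonal blocks all equal $X_0$. Unspecified blocks are zero. The numbers $\gamma_d$ and $w$ refer to the network given by Lemma 14.

**Example 15 (The lower bound is attained).** Form a tree on $\{1,\dots,N\}$ from the path $1,2,\dots,r$ by attaching the remaining $\ell=n-g+1$ indices to $r$ as leaves. Give each edge of this tree its own free block in $H(X)$, and denote the block in position $(r,j)$, for $j>r$, by $Y_j$. The coefficient matrices of the tree edges carry $e_1$ successively to every basis vector, so $w=n$.

Let $y$ be an eigenvector of $X_0$, and let the scalars $u_j$ satisfy
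$$\sum_{j>r}u_jY_jy=0. \tag{11}$$
The vector with blocks $u_jy$ for $j>r$, and zero blocks elsewhere, belongs to an eigenspace of $H(X)$ and is orthogonal to the input subspace. System (11) has $d$ equations in $\ell$ unknowns. Letting $y$ run through an orthonormal eigenbasis of $X_0$ gives at least $d(\ell-d)$ independent vectors of this kind. Therefore
$$\gamma_d\le n-(\ell-d)=g+d-1 .$$

For nonzero scalar parameters, the vectors $e_1,H(x)e_1,\dots,H(x)^re_1$ are independent. Thus $\gamma_1=g$, and Theorem 5 gives
$$\gamma_d=\min\{n,\ g+d-1\}\qquad\text{for every }d\ge1 .$$

In particular, take $g=3$ and $n\ge4$. Every conforming network with $d\le n-3$ is uncontrollable, while almost every one with $d\ge n-2$ is controllable. The threshold $n-2$ in Theorems 8 and 11 is therefore exact.

**Example 16 (The upper bound is attained at $d=2$).** If $n\le g+1$, Example 15 already has $\gamma_2=n$. Suppose that $n\ge g+2$, so that $N\ge r+3$. Place the block $X_3$ on the edges of the two paths $1,\dots,r$ and $r+3,\dots,N$. Join the paths through the blocks
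$$H(X)_{r,r+1}=X_1,\qquad H(X)_{r,r+2}=X_2,\qquad H(X)_{r+1,r+3}=X_2,\qquad H(X)_{r+2,r+3}=-X_1 .$$

For scalars, the two routes from $r$ to $r+3$ cancel. For generic $x$,
$$\mathcal R(x,\mathcal B)=\operatorname{span}\{e_1,\dots,e_r,\ x_1e_{r+1}+x_2e_{r+2}\},$$
so $\gamma_1=r+2=g$.

For $d=2$, take
$$X_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_1=X_3=I .$$
Suppose that $H(X)z=\lambda z$ and $z_1=0$. The first $r-1$ block rows give $z_1=\dots=z_r=0$. The next three give
$$z_{r+1}=-X_2z_{r+2},\qquad(\lambda I-X_0)z_{r+1}=X_2z_{r+3},\qquad(\lambda I-X_0)z_{r+2}=-z_{r+3}.$$
Eliminating $z_{r+1}$ and $z_{r+3}$ yields $(X_0X_2-X_2X_0)z_{r+2}=0$. This commutator is nonsingular, so $z_{r+1}=z_{r+2}=z_{r+3}=0$. The remaining rows give $z=0$.

Hence $\gamma_2(\mathcal B)=N$, and $\gamma_d=w=n$ for every $d\ge2$.

The last example shows that a threshold linear in $n$ is needed even when the relations only say that certain edges have equal weights.

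**Example 17.** Let $\ell\ge3$ be odd and $n=2\ell+4$. Take nodes $i^+$ and $i^-$ for $i\in\mathbb Z_\ell$, and four further nodes $h_1,\dots,h_4$. The leader is $h_1$. With indices taken modulo $\ell$, assign the weights as follows.

- The path $h_1,h_2,h_3,h_4$ has three free weights that are used nowhere else.
- For $i\ne j$, the four edges between $\{i^+,i^-\}$ and $\{j^+,j^-\}$ have weight $X_{i+j}$.
- The edges $i^+h_1$, $i^+h_2$, $i^-h_3$ and $i^-h_4$ have weight $X_{2i}$.

The three free weights put $e_{h_1},\dots,e_{h_4}$ in $\mathcal W$. Since $i\mapsto2i$ is injective, the Laplacian of the edges with weight $X_{2i}$ maps $e_{h_1}$ to $e_{h_1}-e_{i^+}$ and $e_{h_3}$ to $e_{h_3}-e_{i^-}$. Thus $w=n$.

Every node $i^\pm$ has the same matrix degree $D=2\sum_{c\in\mathbb Z_\ell}X_c$. Let $y$ be an eigenvector of $D$. If $d<\ell$, there is a nonzero $u\in\mathbb R^\ell$ with $\sum_iu_iX_{2i}y=0$. Assign $\pm u_iy$ to the node $i^\pm$, and zero to $h_1,\dots,h_4$. The contributions of $j^+$ and $j^-$ cancel at each $i^\pm$, and the choice of $u$ gives zero at $h_1,\dots,h_4$. The resulting vector is an eigenvector of $L$ that vanishes at the leader.

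Every conforming network with $d<n/2-2$ is therefore uncontrollable, although $w=n$.

## VIII. Conclusion

For connected undirected networks, $dw$ is the best upper bound of the form $d\beta$ in which $\beta$ depends only on the graph, the input and the linear relations among the weights. Generic conforming weights attain it for $d\ge n-2$, and this threshold is exact. For smaller $d$, their controllable dimension is a multiple of $d$ and is at least $d\min\{w,\gamma_1+d-1\}$, which is also sharp. This lower bound concerns almost all conforming weights, and special weights may give less.

Two refinements are not settled here. For relations that only equate edge weights, the worst-case threshold lies between $n/2-2$ and $n-2$ for the values of $n$ in Example 17. Under the hypothesis of Theorem 9, it lies between $\mu+1$ and $2^\mu$. The lower value comes from Example 15 with $g=3$, where one may take $\mu=n-3$.
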